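# The Worst-Case Gap Between Wyner Common Information and Zero-Error Information Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold independent uniform $n$-bit strings $X$ and $Y$ and must compute a Boolean function $Z=f(X,Y)$ without error. The information complexity of this task is at least the Wyner common information of $XZ$ and $YZ$. This bound is exact for some functions and falls short for others. We determine how far short it can fall. For every $\varepsilon>0$ and all large $n$, we show by a probabilistic construction that some function has information complexity at least $(1-\varepsilon)n$, although the Wyner common information is $O_\varepsilon(\log n)$. Thus the bound can be logarithmic even when sending an entire input is nearly optimal. Conversely, we turn any auxiliary random variable for Wyner common information into a protocol, at the loss of a factor $O(n/\log n)$. The largest possible ratio of the two quantities is therefore $\Theta(n/\log n)$.

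## I. Introduction

How much must two parties communicate to evaluate a function of their joint data? The question goes back to Yao [1]. When many independent instances are processed together and the probability of block error has to vanish, the answer is an information quantity [2], [3]. A protocol with transcript $M$ has *information cost*
$$I(X;M|Y)+I(Y;M|X).$$
The optimal rate is the infimum of this cost over protocols that compute $Z=f(X,Y)$ with zero error. This infimum is the *information complexity*, which we denote by $IC(f)$.

The infimum allows any number of messages, so it is hard to evaluate. One would like to replace it by a quantity that makes no reference to protocols. A natural candidate comes from Wyner's common information [4],
$$CI_{\sf Wyn}(U;V)=\min_{U-Q-V} I(UV;Q).$$
Prabhakaran and Prabhakaran [5] derived lower bounds on information complexity from the tension region of a pair of random variables. For independent inputs, their bound on the total rate takes the form
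$$IC(f)\ \ge\ W(f):=CI_{\sf Wyn}(XZ;YZ). \tag{1}$$

Rajakrishnan, Sundara Rajan and Prabhakaran [6] showed how to evaluate (1) for the equality function with uniform inputs. They proved that it is exact on a ternary alphabet. On large alphabets it tends to $2$, against their upper bound of $3.667$. They also observed that it is not exact for the AND of two bits. These examples leave open whether $W(f)$ always gives the right order of magnitude. We show that it does not.

Throughout, $X$ and $Y$ are independent and uniform on $\{0,1\}^n$, the function $f$ is total and Boolean, and $\log$ has base 2.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $n$, some function $f$ satisfies*
$$IC(f)\ge(1-\varepsilon)n\qquad\text{and}\qquad W(f)\le C_\varepsilon\log n .$$

Every function has $IC(f)\le n+1$, since Alice can send $X$ and Bob can reply with $Z$. The next theorem shows that the order $\log n$ cannot be lowered either.

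**Theorem 2.** *For every $n\ge1$ and every $f$,*
$$IC(f)\le \frac{35\,n}{\log(n+1)}\,W(f).$$

**Corollary 1.** *The maximum of $IC(f)/W(f)$ over non-constant $f$ is $\Theta(n/\log n)$. Moreover, for large $n$ and uniformly in $w\ge n^{-1/2}$,*
$$\max\{IC(f):W(f)\le w\}=\Theta\left(\min\Big\{n,\frac{wn}{\log n}\Big\}\right).$$

**Example 1.** Among functions with $W(f)\le2$, the limiting value for equality, the largest information complexity is $\Theta(n/\log n)$. Taking $w=1/\log n$ gives functions for which the lower bound (1) tends to zero while the optimal rate is $\Omega(n/\log^2 n)$.

We know of no published example with independent inputs in which $IC(f)/W(f)$ is unbounded. The closest work concerns other relaxations that keep only the rectangle structure of a protocol. The auxiliary variables in (1) are *pseudotranscripts* in the sense of [7], where the partition bound of Jain and Klauck [8] is characterized in the same terms. For worst-case inputs, randomized communication can exceed the logarithm of the partition number polynomially [9], and in fact almost quadratically [10]. Wang and Wu [11] construct functions that have efficient randomized protocols but no large monochromatic rectangles. Our function has many large monochromatic rectangles, and the difficulty lies in finding one that contains the input.

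Theorem 1 concerns zero error, the setting of [6], and this restriction matters. Like equality, our function takes one of its two values with probability close to one. When a constant average error is allowed, Harsha, Jain and Radhakrishnan [12] show that the communication needed for independent inputs is at most roughly the square of the logarithm of the partition bound.

The construction works as follows. Alice's input determines a sparse random set of indices, and so does Bob's. Each index names a test on $O(\log n)$ input bits, and $Z=1$ if the test of some common index passes. All input pairs have almost the same number of common indices. An auxiliary variable can therefore reveal a random one while keeping the inputs conditionally independent. A protocol, in contrast, cannot even shortlist a common index without nearly disclosing one of the inputs (Lemma 3). Yet every large rectangle on which $Z=1$ yields such a shortlist (Lemma 5).

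Several ingredients are borrowed. The almost constant count is a form of Wyner's covering argument [4]. Lemma 3 examines an index at the first moment it becomes likely, as Göös, Gur, Jain and Li [13] do with their "dangerous codewords". Lemma 5 combines a sequential coupling in the manner of Marton [14] with the standard tensorization of hypercontractive inequalities. The protocol for Theorem 2 samples candidate transcripts, in the spirit of Braverman's compression scheme [15].

## II. Problem Formulation

A protocol has a transcript $M=(M_1,\dots,M_T)$ of finitely many messages over finite alphabets. None of our bounds depends on $T$ or on the alphabets. Write $M^t=(M_1,\dots,M_t)$. Alice's messages satisfy $M_t-XM^{t-1}-Y$, and Bob's satisfy $M_t-YM^{t-1}-X$. The protocol is *valid* if $H(Z|XM)=H(Z|YM)=0$.

Since the inputs are independent, induction on $t$ gives two standard facts.

* Given $M^t$, the inputs remain independent.
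* A message from one party leaves the conditional law of the other party's input unchanged.

The information cost therefore equals $I(XY;M)$. Given $M$, the support of $(X,Y)$ is a rectangle, that is, a product set. For a valid protocol, $f$ is constant along its rows and its columns, so $Z$ is a function of $M$.

The chain $XZ-Q-YZ$ holds exactly when $X-Q-Y$ holds and $Z$ is a function of $Q$. Call such a $Q$ *admissible*. Then
$$W(f)=\min_{Q\text{ admissible}} I(XY;Q)\ \ge\ H(Z). \tag{2}$$
Valid transcripts are admissible, which proves (1). The bound is written in [6] as $T_{\sf Wyn}(XZ;YZ)+I(X;Z|Y)+I(Y;Z|X)$, where $T_{\sf Wyn}$ is Wyner common information minus mutual information. This equals $W(f)$, because $I(XZ;YZ)=H(Z|X)+H(Z|Y)$ for independent inputs.

### A. Upper bounding information complexity via Wyner common information

Let $Q$ attain the minimum in (2). Given $Q=q$, the support of $(X,Y)$ is a rectangle $E_q\times F_q$ on which $f$ is constant. Define
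$$\pi(x,y)=\sum_q p_Q(q)\,\mathbb 1[(x,y)\in E_q\times F_q].$$
The law of $Q$ given $(x,y)$ is supported on a set of $p_Q$-measure $\pi(x,y)$. Its divergence from $p_Q$ is thus at least $\log(1/\pi(x,y))$, and averaging gives
$$\mathbb E\log\frac1{\pi(X,Y)}\le W(f). \tag{3}$$

---

**Protocol 1: Sampling rectangles**

1. Repeat the following at most $16n$ times.
   * Alice draws $q\sim p_Q$ independently of everything else and sends it.
   * Alice sends a fair random bit if $X\in E_q$, and $0$ otherwise.
   * Bob sends a fair random bit if $Y\in F_q$, and $0$ otherwise.
   * If both bits are $1$, they stop and output the value of $f$ on $E_q\times F_q$.
2. If they have not stopped, Alice sends $X$ and Bob replies with $Z$.

---

*Proof of Theorem 2.* We may assume that $f$ is not constant. The protocol is valid. Fix $(x,y)$, and put $\pi=\pi(x,y)$ and $\Delta=\min\{1/\pi-1,\,n\}$.

Compare the law of the transcript of step 1 with the law it would have if both parties always sent fair bits. Each iteration that is executed adds at most $2(1-\pi)$ to the divergence, and it ends the protocol with probability $\pi/4$. By the chain rule, the divergence is at most
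$$2(1-\pi)\min\{4/\pi,\,16n\}\le32\Delta .$$
The comparison law does not depend on the inputs. Hence step 1 reveals at most $32\,\mathbb E\Delta$ bits.

Step 2 reveals at most $n+1$ bits and is reached with probability at most $e^{-4n\pi}$. If $\pi\le1/2$, then
$$(n+1)e^{-4n\pi}\le\min\{2n,\,1/(2\pi)\}\le2\Delta .$$
If $\pi>1/2$, then
$$(n+1)e^{-4n\pi}\le 2n\,4^{-n}\le H(Z)\le W(f),$$
since each value of $Z$ has probability at least $4^{-n}$. Thus $IC(f)\le34\,\mathbb E\Delta+W(f)$.

By convexity, $\min\{2^u-1,n\}\le un/\log(n+1)$ for $u\ge0$. Taking $u=\log(1/\pi)$ and using (3) gives $\mathbb E\Delta\le nW(f)/\log(n+1)$. The theorem follows since $n\ge\log(n+1)$. ∎

## III. A Function with Small Wyner Common Information

### A. The construction

We may assume $\varepsilon<1$. Fix $\delta\le\varepsilon/12$ with $1/\delta$ a positive integer, and set
$$K=64/\delta^3,\qquad \tau=\tfrac12(144K)^{-37},\qquad s=37/36 .$$
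The next two lemmas are proved by random choice in Appendix A.

**Lemma 1.** *There are a positive multiple $b$ of $1/\delta$ and a set $\Gamma\subseteq\Sigma\times\Sigma$, where $\Sigma=\{0,1\}^b$, such that*
$$\Big|\sum_{a,a'}u(a)v(a')\big(\mathbb 1[(a,a')\in\Gamma]-\tau\big)\Big|\le\tau^3 \tag{4}$$
*whenever $u,v:\Sigma\to[0,2^{-\delta b}]$ each have sum at most $1$.*

Taking $u$ and $v$ uniform shows that $\Gamma$ has density at most $2\tau$.

All parameters so far depend only on $\varepsilon$. Now let $n=mb$ be sufficiently large, and regard the inputs as strings of $m$ blocks from $\Sigma$. Put
$$N=n^{18},\qquad k=\lceil20\tau^{-2}\ln n\rceil .$$

**Lemma 2.** *There are sets $A(x),B(y)\subseteq[N]$ for $x,y\in\Sigma^m$, and $k$-element sets $S_c\subseteq[m]$ for $c\in[N]$, with the following properties.*

*(i) For all $x,y$, we have $n^4-n^3\le|A(x)\cap B(y)|\le n^4+n^3$.*

*(ii) Each $c$ lies in $A(x)$ for at most a fraction $n^{-3}$ of the strings $x$. The same holds for $B$.*

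*(iii) If $G\subseteq[N]$ and $|G|\le n^6$, then at most $n^6$ strings $x$ satisfy $|A(x)\cap G|\ge n$. The same holds for $B$.*

*(iv) For every $D\subseteq[m]$, the list*
$$L(D)=\Big\{c\in[N]:\ \frac{|S_c\cap D|}{k}>\frac{|D|}{m}+\delta\Big\}$$
*has at most $n$ elements.*

Let $e_c(x,y)$ be the number of $i\in S_c$ with $(x_i,y_i)\in\Gamma$.

**Definition 1.** An index $c$ is a *witness* for $(x,y)$ if
$$c\in A(x)\cap B(y)\qquad\text{and}\qquad e_c(x,y)\le3\tau k .$$
Set $f(x,y)=1$ if $(x,y)$ has a witness, and $f(x,y)=0$ otherwise.

### B. The auxiliary random variable

**Proposition 1.** *For this function, $\Pr[Z=0]\le3/n$, and there is an admissible $Q$ with $H(Q)=O_\varepsilon(\log n)$. In particular, $W(f)=O_\varepsilon(\log n)$.*

*Proof.* Put $r=n^4+n^3$. Given $(x,y)$, let $Q$ take the *short* value $(c,x_{S_c},y_{S_c})$ with probability $1/r$, for each witness $c$. By (i), these probabilities sum to at most one. With the remaining probability, let $Q$ take the *long* value $(x,y)$.

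A long value determines both inputs. A short value $(c,\xi,\xi')$ that can occur implies $Z=1$, and its probability given $(x,y)$ is
$$\frac1r\,\mathbb 1[c\in A(x),\,x_{S_c}=\xi]\cdot\mathbb 1[c\in B(y),\,y_{S_c}=\xi'].$$
This is a function of $x$ times a function of $y$. Hence $Q$ is admissible.

By Hoeffding's inequality [16], $\Pr[e_c(X,Y)>3\tau k]\le e^{-2\tau^2k}\le n^{-40}$ for each $c$. The expected number of witnesses is thus at least $n^4-n^3-n^{-22}$. So $Q$ is long with probability at most $3/n$. It is always long when $Z=0$. Finally,
$$H(Q)\le1+\log N+2kb+\frac3n\cdot2n=O_\varepsilon(\log n).\qquad ∎$$

## IV. Lower Bound on Information Complexity

### A. Protocols cannot shortlist a common index

Fix any protocol. Define the set of *suspects* for Alice's input at time $t$ by
$$\mathcal X_t=\{x:\ \Pr[X=x\,|\,M^{t'}]>n^{-12}\text{ for some }t'\le t\}.$$
Define $\mathcal Y_t$ for Bob in the same way. These sets increase with $t$ and are determined by $M^t$. Each posterior probability is a martingale, so Doob's maximal inequality gives $\Pr[x\in\mathcal X_T]\le n^{12}\Pr[X=x]$. Hence
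$$\mathbb E|\mathcal X_T|\le n^{12},\qquad \mathbb E|\mathcal Y_T|\le n^{12}. \tag{5}$$
Let $\mathcal U$ be the event that $X\notin\mathcal X_T$ and $Y\notin\mathcal Y_T$.

**Lemma 3.** *Let $L_A$ be a function of $(X,M)$ and $L_B$ a function of $(Y,M)$, each a subset of $[N]$ of size at most $n$. Then*
$$\Pr\big[\,\mathcal U\text{ and }(L_A\cup L_B)\cap A(X)\cap B(Y)\ne\emptyset\,\big]\le 10/n^2 .$$

*Proof.* Put $\theta=n^{-3}$ and
$$\alpha_c^t=\Pr[c\in A(X),\,X\notin\mathcal X_t\,|\,M^t],\qquad \beta_c^t=\Pr[c\in B(Y),\,Y\notin\mathcal Y_t\,|\,M^t].$$
By (ii), both are at most $\theta$ at time $0$. Say that $c$ is *exposed* at the first time $t_c$, if there is one, at which either exceeds $\theta$. A message from Alice changes neither the law of $Y$ nor the set of suspects for $Y$. So if her message exposes $c$, then
$$\beta_c^{t_c}\le\theta<\alpha_c^{t_c}. \tag{6}$$
The symmetric statement holds for Bob.

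Order the exposed indices by time, breaking ties by value. Let $G$ consist of the first $n^6$ of them, or all of them if there are fewer. Split $G$ into $G_A$ and $G_B$ according to whose message exposed the index. The event $\{c\in G_A,\ t_c=t\}$ is determined by $M^t$. Therefore the count
$$\Lambda=\sum_{c\in G_A}\mathbb 1[c\in A(X),\,X\notin\mathcal X_{t_c}]$$
satisfies $\mathbb E\Lambda=\mathbb E\sum_{c\in G_A}\alpha_c^{t_c}$. We claim that
$$\mathbb E\Lambda\le2n. \tag{7}$$

For each $x$, let $\sigma_x$ be the first time by which $n$ elements of $G\cap A(x)$ have been exposed, with $\sigma_x=\infty$ if this never happens. This is a stopping time for the transcript. If $\Lambda\ge n$, then $\sigma_X<\infty$ and $X\notin\mathcal X_{\sigma_X}$. By the definition of a suspect,
$$\Pr[X=x,\ \sigma_x=t,\ x\notin\mathcal X_t]\le n^{-12}\Pr[\sigma_x=t].$$
Summing over $x$ and $t$ and using (iii), we get
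$$\Pr[\Lambda\ge n]\le n^{-12}\,\mathbb E\big|\{x:|A(x)\cap G|\ge n\}\big|\le n^{-6}.$$
Since $\Lambda\le n^6$ always, (7) follows. The same bound holds for Bob's count.

The event in the lemma can now occur in only three ways.

*Case I: $|G|=n^6$.* By (6) and (7), $\mathbb E|G|\le4n/\theta=4n^4$. This case has probability at most $4/n^2$.

*Case II: $\mathcal U$ holds and $G$ meets $A(X)\cap B(Y)$.* The inputs are independent given $M^t$. So the contribution of $G_A$ is at most
$$\mathbb E\sum_{c\in G_A}\alpha_c^{t_c}\beta_c^{t_c}\le\theta\,\mathbb E\Lambda\le2/n^2 .$$
Together with $G_B$, this case has probability at most $4/n^2$.

*Case III: $\mathcal U$ holds and some unexposed $c\in L_A\cup L_B$ lies in $A(X)\cap B(Y)$.* Condition on $(X,M)$, which fixes $L_A$. For an unexposed $c$, the event $\{c\in B(Y),\,Y\notin\mathcal Y_T\}$ has conditional probability $\beta_c^T\le\theta$. Thus $L_A$ contributes at most $n\theta$, and likewise $L_B$. This case has probability at most $2/n^2$. ∎

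### B. Coupling a single block

We next couple two high-entropy blocks so that they fall in $\Gamma$ unusually often, while remaining only weakly dependent.

**Lemma 4.** *Let $p,p'$ be distributions on $\Sigma$, each of entropy at least $3\delta b$. They have a coupling $\gamma$ such that $\gamma(\Gamma)\ge8\tau/\delta$ and, for all $\phi,\psi:\Sigma\to[0,\infty)$,*
$$\mathbb E_\gamma[\phi(a)\psi(a')]\le\|\phi\|_{L^s(p)}\,\|\psi\|_{L^s(p')}. \tag{8}$$

*Proof.* Call $a$ *light* for $p$ if $p(a)\le2^{-\delta b}$. If the light letters have total mass $\lambda$, they contribute at most $\lambda b+1$ to $H(p)$. The other letters contribute at most $\delta b$. Since $\delta b\ge1$, we get $\lambda\ge\delta$. The same holds for $p'$.

Discard a light letter $a$ if the $p'$-light letters $a'$ with $(a,a')\in\Gamma$ have $p'$-mass greater than $2\tau$. Apply (4) with $u$ the restriction of $p$ to the discarded letters and $v$ the restriction of $p'$ to its light letters. This shows that the discarded letters have $p$-mass at most $\tau^2$. The remaining light letters form a set $\Sigma_1$ with $p(\Sigma_1)\ge\delta/2$. Define $\Sigma_2$ symmetrically for $p'$.

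Let $\Gamma'=\Gamma\cap(\Sigma_1\times\Sigma_2)$. Each row of $\Gamma'$ has $p'$-mass at most $2\tau$, and each column has $p$-mass at most $2\tau$. Another use of (4) gives
$$\frac{\tau\delta^2}{8}\le\frac{\tau\delta^2}{4}-\tau^3\le(p\times p')(\Gamma')\le2\tau .$$

Put $h=K\,\mathbb 1_{\Gamma'}$. With expectations taken under $p\times p'$, define
$$\kappa(a,a')=h(a,a')-\mathbb E[h|a]-\mathbb E[h|a']+\mathbb Eh .$$
Both conditional expectations are at most $2K\tau\le1/2$, so $1+\kappa\ge h\ge0$. Also, $\kappa$ has mean zero in each variable separately. Thus
$$\gamma(a,a')=p(a)p'(a')\big(1+\kappa(a,a')\big)$$
is a coupling, and $\gamma(\Gamma)\ge\mathbb Eh\ge K\tau\delta^2/8=8\tau/\delta$.

The exponent conjugate to $s$ is $37$. Conditional expectation does not increase norms, so
$$\|\kappa\|_{37}\le4\|h\|_{37}\le4K(2\tau)^{1/37}=\tfrac1{36}=s-1 .$$
Hölder's inequality now gives
$$\begin{aligned}\mathbb E_\gamma[\phi\psi]&=\mathbb E\phi\,\mathbb E\psi+\mathbb E\big[\kappa\,(\phi-\mathbb E\phi)(\psi-\mathbb E\psi)\big]\\&\le\mathbb E\phi\,\mathbb E\psi+(s-1)\|\phi-\mathbb E\phi\|_s\|\psi-\mathbb E\psi\|_s .\end{aligned}$$
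To obtain (8), apply the Cauchy–Schwarz inequality and then
$$(\mathbb E\phi)^2+(s-1)\|\phi-\mathbb E\phi\|_s^2\le\|\phi\|_s^2 \tag{9}$$
to both $\phi$ and $\psi$. Inequality (9) is known for $1<s\le2$, see [17]. Appendix B contains a short proof. ∎

### C. Large rectangles give shortlists

For a distribution $\mu$ on $\Sigma^m$ and $x$ in its support, let $\mu(\cdot|x^{i-1})$ be the law of block $i$ given the preceding blocks. Define the set of low-entropy blocks
$$D_\mu(x)=\{i\in[m]:\ H(\mu(\cdot|x^{i-1}))<3\delta b\},$$
and the list $L_\mu(x)=L(D_\mu(x))$. By (iv), this list has at most $n$ elements.

**Lemma 5.** *Let $\mu,\nu$ be distributions on $\Sigma^m$ with $H(\mu)+H(\nu)\ge(1+10\delta)n$. Suppose that $f=1$ on the support of $\mu\times\nu$. Then the event*
$$\mathcal H=\{(x,y):\ (L_\mu(x)\cup L_\nu(y))\cap A(x)\cap B(y)\ne\emptyset\}$$
*has probability at least $\delta^2/(16n^{3/2})$ under $\mu\times\nu$.*

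*Proof.* Generate a pair $(x,y)$ one block at a time. Call block $i$ *free* if $i\notin D_\mu(x)\cup D_\nu(y)$. This is determined by the earlier blocks. Draw $(x_i,y_i)$ with marginals $\mu(\cdot|x^{i-1})$ and $\nu(\cdot|y^{i-1})$, using Lemma 4 if the block is free and the independent coupling otherwise. The resulting law $\rho$ is a coupling of $\mu$ and $\nu$. We first show that $\rho(\mathcal H)\ge\delta/2$, and then pass from $\rho$ to $\mu\times\nu$.

By the chain rule, $H(\mu)\le(m-\mathbb E|D_\mu|)b+3\delta n$, and likewise for $\nu$. Hence $\mathbb E_\rho(|D_\mu|+|D_\nu|)\le(1-4\delta)m$. By Markov's inequality, the event
$$|D_\mu(x)|+|D_\nu(y)|\le(1-3\delta)m \tag{10}$$
has $\rho$-probability at least $\delta$. Let $j_c$ be the number of free blocks in $S_c$. When (10) holds, the definition of the lists gives $j_c\ge\delta k$ for every $c\notin L_\mu(x)\cup L_\nu(y)$.

Given the earlier blocks, a free block falls in $\Gamma$ with probability at least $8\tau/\delta$. Conditioning successively on the blocks gives
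$$\mathbb E_\rho\big[2^{-e_c}(1-4\tau/\delta)^{-j_c}\big]\le1 .$$
It follows that
$$\rho(e_c\le3\tau k,\ j_c\ge\delta k)\le2^{3\tau k}e^{-4\tau k}\le e^{-\tau k}\le n^{-20}.$$
Take a union bound over the $n^{18}$ indices. With probability at least $\delta-n^{-2}\ge\delta/2$, no index outside the two lists is a witness. But every pair in the support of $\rho$ has a witness. Therefore $\rho(\mathcal H)\ge\delta/2$.

Now take any $E,F\subseteq\Sigma^m$, and put $\phi_i=\mu(E|x^i)^{1/s}$ and $\psi_i=\nu(F|y^i)^{1/s}$. Inequality (8) holds at every block, since the independent coupling also satisfies it. Thus
$$\mathbb E_\rho[\phi_i\psi_i\,|\,x^{i-1},y^{i-1}]\le\phi_{i-1}\psi_{i-1}.$$
Iterating over the blocks yields
$$\rho(E\times F)\le\big(\mu(E)\nu(F)\big)^{1/s}. \tag{11}$$

The event $\mathcal H$ is a union of $2N$ rectangles. These are the sets
$$\{x:c\in L_\mu(x)\cap A(x)\}\times\{y:c\in B(y)\},\qquad c\in[N],$$
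and their counterparts with the parties exchanged. Each pair lies in at most $2n$ of them, so their $(\mu\times\nu)$-measures sum to at most $2n\,(\mu\times\nu)(\mathcal H)$. By (11) and Hölder's inequality,
$$\frac\delta2\le(2N)^{1-1/s}\big(2n\,(\mu\times\nu)(\mathcal H)\big)^{1/s}.$$
Raise both sides to the power $s$. Since $(\delta/2)^s\ge\delta^2/4$ and $(2N)^{s-1}\le2\sqrt n$, the lemma follows. ∎

### D. Proofs of the main results

*Proof of Theorem 1.* Proposition 1 gives the bound on $W(f)$. Fix a valid protocol, and put
$$V=\big(M,\ \mathbb 1[X\in\mathcal X_T],\ \mathbb 1[Y\in\mathcal Y_T]\big).$$
The variable $V$ determines both $Z$ and whether $\mathcal U$ holds. Each indicator depends only on $M$ and one input, so the inputs are independent given $V$.

Let $\mu_M$ be the law of $X$ given $M$ and $X\notin\mathcal X_T$. Put $L_A=L_{\mu_M}(X)$ if $X\notin\mathcal X_T$, and $L_A=\emptyset$ otherwise. Define $\nu_M$ and $L_B$ for Bob in the same way. These lists satisfy the hypotheses of Lemma 3.

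Call a value $v$ of $V$ *large* if it implies $\mathcal U$ and $Z=1$, and if
$$H(XY|V=v)\ge(1+10\delta)n .$$
Given a large value, the inputs have law $\mu_M\times\nu_M$, to which Lemma 5 applies. Comparing Lemmas 3 and 5,
$$\Pr[V\text{ is large}]\cdot\frac{\delta^2}{16n^{3/2}}\le\frac{10}{n^2}.$$
So $V$ is large with probability $O_\varepsilon(n^{-1/2})$.

We now bound $H(XY|V=v)$ for every $v$.

* If $\mathcal U$ fails, one input is a suspect. The entropy is then at most $n+\log(1+|\mathcal X_T|+|\mathcal Y_T|)$.
* If $v$ is large or implies $Z=0$, we use the bound $2n$. These values have total probability $O_\varepsilon(n^{-1/2})$.
* For all other values, the entropy is less than $(1+10\delta)n$.

Averaging, and using (5) with Jensen's inequality,
$$H(XY|V)\le(1+10\delta)n+\log(1+2n^{12})+O_\varepsilon(\sqrt n).$$
Since $V$ adds only two bits to $M$, for large $n$ we obtain
$$I(XY;M)\ge2n-2-H(XY|V)\ge(1-11\delta)n .$$
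This holds for every valid protocol, so $IC(f)\ge(1-11\delta)n$.

If $b$ does not divide $n$, use the construction on the first $b\lfloor n/b\rfloor$ bits of each input. The same $Q$ is admissible. The unused bits can be regarded as private randomness, so they do not lower the information complexity. For large $n$, it is at least $(1-12\delta)n\ge(1-\varepsilon)n$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 2 and $IC(f)\le n+1$. The lower bound on the ratio follows from Theorem 1.

For the remaining claim, let $d$ be an integer with $0\le d\le\log n$. Let $f_0$ be the function constructed above on $n-d$ bits, with $\varepsilon=1/2$. Let $J$ indicate that the first $d$ bits of $X$ are zero. Define $f$ to be $f_0$ on the last $n-d$ bits of the inputs if $J=1$, and $0$ otherwise.

The variable that reveals $J$ and, when $J=1$, the auxiliary variable for $f_0$ is admissible. Since $H(J)\le2^{-d}(d+2)$, we get
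$$W(f)\le C\,2^{-d}\log n$$
for an absolute constant $C$. On the other hand, every valid protocol for $f$ satisfies
$$I(XY;M)\ge I(XY;M|J)\ge2^{-d}IC(f_0)\ge2^{-d}n/3 .$$
Choose the least $d\ge0$ with $C\,2^{-d}\log n\le w$. For large $n$ and $w\ge n^{-1/2}$, this $d$ is at most $\log n$. Either $d=0$ or $2^{-d}>w/(2C\log n)$, which gives the claim. ∎

## V. Conclusion

For Boolean functions of independent uniform $n$-bit inputs, Wyner common information determines zero-error information complexity within a factor $O(n/\log n)$, and this order is optimal. The bound can be logarithmic even when no amount of interaction saves more than a small fraction of the input length.

Our auxiliary variable has entropy $O_\varepsilon(\log n)$. The gap therefore persists if Wyner's quantity is replaced by the exact common information or the common entropy of Kumar, Li and El Gamal [18].

The construction is not explicit, and we have not determined the leading constant of the worst-case ratio. We also do not know whether $IC(f)=n-o(n)$ is possible when $W(f)\le C\log n$ for a fixed $C$.

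## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $R=2^{\delta b}$, which is an integer. Include each pair in $\Gamma$ independently with probability $\tau$. The permitted functions $u$ form the convex hull of the functions $\mathbb 1_S/R$ with $|S|\le R$. By bilinearity, it suffices to check (4) on pairs of such functions.

There are at most $(2^b+1)^{2R}$ pairs. By Hoeffding's inequality, each violates (4) with probability at most $2\exp(-2\tau^6R^2)$. Since $R/b\to\infty$, the union bound is below one for large $b$. ∎

*Proof of Lemma 2.* Include each $c$ in each $A(x)$ and each $B(y)$ independently with probability $n^{-7}$. Choose the $S_c$ independently and uniformly among the $k$-element subsets of $[m]$. We show that each property fails with probability $o(1)$.

(i) The size of $A(x)\cap B(y)$ is binomial with mean $n^4$. By the Chernoff bound, it deviates by more than $n^3$ with probability at most $2e^{-n^2/3}$. There are $4^n$ pairs.

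(ii) For a fixed $c$ and a fixed party, Hoeffding's inequality bounds the failure probability by $\exp(-2^{n+1}(n^{-3}-n^{-7})^2)$. There are $2N$ such conditions.

(iii) It suffices to consider sets $G$ of size $g=n^6$. For fixed $x$ and $G$,
$$\Pr[|A(x)\cap G|\ge n]\le(g\,n^{-7})^n=n^{-n}.$$
These events are independent for different $x$. A union bound over $G$ and over sets of $g$ strings bounds the failure probability by $(N2^nn^{-n})^g=o(1)$. The same applies to $B$.

(iv) Fix $D$. Hoeffding's inequality for sampling without replacement gives $\Pr[c\in L(D)]\le e^{-2\delta^2k}\le n^{-40}$, and these events are independent for different $c$. The failure probability is thus at most $2^m(Nn^{-40})^n=o(1)$. ∎

## Appendix B: Proof of Inequality (9)

We need (9) only for non-negative $\phi$ on a finite set, and we may assume $\mathbb E\phi>0$. Put $\chi=\phi-\mathbb E\phi$, $\phi_t=\mathbb E\phi+t\chi$ and $\Phi(t)=\|\phi_t\|_s^2$. Then $\phi_t>0$ for $0\le t<1$, and $\Phi'(0)=0$. Differentiating twice,
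$$\Phi''(t)=2(2-s)(\mathbb E\phi_t^s)^{2/s-2}\big(\mathbb E[\phi_t^{s-1}\chi]\big)^2+2(s-1)(\mathbb E\phi_t^s)^{2/s-1}\,\mathbb E[\phi_t^{s-2}\chi^2].$$
The first term is non-negative. Hölder's inequality gives
$$\mathbb E|\chi|^s\le\big(\mathbb E[\phi_t^{s-2}\chi^2]\big)^{s/2}(\mathbb E\phi_t^s)^{1-s/2},$$
so the second term is at least $2(s-1)\|\chi\|_s^2$. Integrating twice yields $\Phi(1)\ge\Phi(0)+(s-1)\|\chi\|_s^2$, which is (9). ∎
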